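\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Feeding Off Low-Memory Strategies:\\ Sharp Bounds for Periodic Markets with Stable Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasanhodzic, Lo, and Viola showed that the price impact of an optimal memory-$m$ strategy can raise the gain available to memory $m'>m$, in their example from $2$ to $4$. In the same model we raise it from $O(1)$ to $p-O(1)$, where $p$ is the period of the market and the largest possible gain, and the constants depend on $m,m'$. This holds for every choice of optimal strategies. We then study deterministic periodic markets whose returns are too large for one trade to change their sign. Such a market has threshold $\kappa$ if memory $\kappa-1$ gains almost nothing and memory $\kappa$ almost everything. We determine exactly which changes of threshold can be forced on all optimal strategies: memory $m<\kappa$ can move it by any amount in $[-m,m]$, independently for each $m$, and memory $m\ge\kappa$ cannot move it. For a single strategy that abstains on ties, the upper limit becomes $\lfloor m\log_2 3\rfloor$.
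\end{abstract}

\section{Introduction}

The efficient market hypothesis of Samuelson (1965) and Fama (1970) rests on the idea that trading on a regularity in prices removes it. When traders have limited resources, trading can also expose a regularity. Their orders leave a record of what they have seen, and someone else may be able to read that record.

Hasanhodzic, Lo, and Viola (2011), henceforth HLV, gave a simple model of this effect. They called a market efficient for memory $m$ if no strategy that sees only the last $m$ returns can profit from it. They proved that a low-memory trader, acting optimally, can leave behind a market that is less efficient for a high-memory trader. Their example leaves open how large the effect can be and what limits it.

\subsection{Our Contribution}

We show that one round of optimal low-memory trading can turn an almost efficient market into an almost perfectly predictable one. We also prove matching limits on the memories involved. The limits concern deterministic markets that are \emph{sign-stable}: every return exceeds in absolute value the unit impact of a trade.

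\paragraph{The model and our results:}
Returns repeat a pattern $P$ of length $p$. A strategy earns $1$ for each sign it predicts correctly and loses $1$ for each mistake. It \emph{evolves} the pattern by subtracting its predictions from the returns. Fix $1\le m<m'$, and let $P_m$ and $P_{m'}$ be the evolutions of $P$ by optimal strategies with these memories. The main result of HLV (Claim 7 in the arXiv version) gives a pattern for which the first gain below exceeds the other three. Theorem~\ref{t-main} improves it as follows, with $C$ depending only on $m,m'$ and with $p$ arbitrarily large.

\begin{center}
\begin{tabular}{l|l|l}
Best gain over & HLV & Theorem~\ref{t-main}\\ \hline
$P_m$ & $4$ with memory $m'$ & $\ge p-C$ with memory $m'$\\ \hline
$P$ & $2$ with memory $m'$ & $\le C$ with memory $m+m'-1$\\
$P_m$ & $\le 1$ with memory $m$ & $\le C$ with memory $m'-1$\\
$P_{m'}$ & $2$ with memory $m'$ & $\le C$ with memory $m+2m'-1$
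\end{tabular}
\end{center}

No gain exceeds $p$, so this gap is the largest possible up to an additive constant. Our pattern is deterministic and has returns in $\{\pm2,\pm3,\pm4\}$. HLV select particular optimal strategies, while our conclusion holds for all of them. For such a conclusion about sign-stable patterns, none of the three memories in the lower rows can be increased by one (\S\ref{s-limits}).

The table suggests following the \emph{threshold} of a market, the memory $\kappa$ at which the best gain per step jumps from nearly $0$ to nearly $1$, when there is such a jump. For sign-stable patterns we prove three more results.
\begin{itemize}
\item There are markets of threshold $\kappa$ in which, for all $m$ at once, every optimal memory-$m$ strategy produces threshold $\kappa_m$, if and only if $|\kappa_m-\kappa|\le m$ for $m<\kappa$ and $\kappa_m=\kappa$ for $m\ge\kappa$ (Theorem~\ref{t-class}).
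\item For one memory $m<\kappa$, the optimal strategy that abstains on ties can produce exactly the thresholds from $\kappa-m$ to $\kappa+\lfloor m\log_23\rfloor$ (Theorem~\ref{t-frugal}).
\item In suitable markets, successive traders each lower the threshold by their full memory (Theorem~\ref{t-rounds}). For example, $r$ traders with memory $1$ can let memory $2$ gain $p-O(1)$ where initially memory $r+1$ could gain only $O(1)$.
\end{itemize}

\subsection{More related work}

The closest work is that of HLV, and we know of no later strengthening of their claim. From them we take the model, the use of parities to defeat short memories, and the idea that a trade can change the size of a return in a way that helps later prediction. A related effect was observed earlier in simulations of minority games. Savit, Manuca, and Riolo (1999) studied when such games are efficient relative to the memory of the players. Johnson et al.\ (1999) found that long-memory agents exploit correlations left by short-memory ones; see also Mitman, Choe, and Johnson (2005). Other computational accounts of market prediction, with different models, are given by Aspnes et al.\ (2000), Maymin (2010), and Weinberger (2026).

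Several of our tools are classical. The markets are built from shift register sequences (Golomb, 1967), and Claim~\ref{c-linear} is a version of the fact that the order of a linear system is the degree of its reduced transfer function (Kailath, 1980). Theorem~\ref{t-limits}(b) combines the bound on preimages of permutive maps in Hedlund (1969) with a chain-rule argument of the kind used by Sharan et al.\ (2018) for prediction from short windows. Apart from basic properties of entropy, we prove everything we use.

\paragraph{Organization.} Section~\ref{s-defs} recalls the model and defines thresholds. Section~\ref{s-evolution} contains the theorems on market evolution, and Section~\ref{s-conclusion} lists open questions.

\section{Efficiency and memory thresholds}\label{s-defs}

We work with the deterministic case of the HLV model.

\begin{definition}[Patterns, gain, evolution]
A \emph{pattern} is a list $P=[x_1,\ldots,x_p]$ of reals, extended periodically. A \emph{memory-$k$ strategy} is a map $s:\mathbb R^k\to\{-1,0,1\}$. At time $t$ it sees the \emph{context} $w_t=(x_{t-k},\ldots,x_{t-1})$. Its \emph{gain} is $\sum_{t=1}^p s(w_t)\sign(x_t)$, and it \emph{evolves} $P$ into
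\[P^s=[x_1-s(w_1),\ldots,x_p-s(w_p)].\]
We write $G_k(P)$ for the largest gain with memory $k$, call a strategy attaining it \emph{optimal}, and put $g_k(P)=G_k(P)/p$.
\end{definition}

Memory-$0$ strategies are constants, and $g_k(P)\in[0,1]$ is nondecreasing in $k$. Define the \emph{imbalance} of $w\in\mathbb R^k$ by
\[\Delta_P(w)=\sum_{1\le t\le p:\ w_t=w}\sign(x_t).\]
The gain of $s$ is $\sum_w s(w)\Delta_P(w)$. Hence $G_k(P)=\sum_w|\Delta_P(w)|$, and $s$ is optimal exactly when $s(w)=\sign\Delta_P(w)$ wherever $\Delta_P(w)\ne0$. In particular, some optimal strategy never outputs $0$. At the other extreme is the \emph{frugal} strategy $\sign\Delta_P$, the optimal strategy that trades least. This is the choice made by HLV.

\begin{definition}[Stable signs, threshold]
A pattern is \emph{sign-stable} if $|x_t|>1$ for all $t$. A pattern has \emph{threshold $\kappa\ge1$ up to $\eps$} if $g_{\kappa-1}(P)\le\eps$ and $g_\kappa(P)\ge1-\eps$.
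\end{definition}

Evolving a sign-stable pattern changes no sign. For $\eps<1/2$ a pattern has at most one threshold up to $\eps$.

We design our patterns through random sequences. An \emph{ensemble} $X=(X_t)_{t\in\mathbb Z}$ is drawn uniformly from a finite list of integer sequences, its \emph{members}, with a common period $T$. Repetitions in the list are allowed. Let $g_k(X)$ be the maximum over memory-$k$ strategies of
\[\frac1T\sum_{t=0}^{T-1}E\big[s(X_{t-k},\ldots,X_{t-1})\sign(X_t)\big].\]
Thresholds of ensembles are defined as for patterns, and are \emph{exact} if $\eps=0$. The ensemble $X^s$ is obtained by evolving every member by $s$.

Let $W_N(X)$ be the word formed by writing $N$ periods of each member in turn. We call each of these stretches a \emph{run}. Fix $X$ and $k$, and let $N$ grow. If a pattern $P$ of length $p$ is obtained from $W_N(X)$ by changing or appending $O(1)$ entries, then
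\begin{equation}\label{e-transfer}
G_k(P)=p\,g_k(X)+O(1).
\end{equation}
Indeed, the number of runs is fixed. So at all but $O(1)$ times, the context and the return in $P$ are those of the member being written. The gain of every strategy therefore differs by $O(1)$, uniformly in the strategy, from $p$ times its expected gain per step on $X$.

\section{Market evolution}\label{s-evolution}

We first show how to make chosen strategies optimal, and use this to prove the main theorem. The limits, the classification, and the result on several rounds follow.

\subsection{Steering optimal strategies}

In an efficient market all strategies are tied. A bounded number of extra returns is enough to break the ties in any way we like, for many memories at once.

\begin{claim}\label{c-steer}
Let $X$ be an ensemble with values in a finite set $A$ and with $g_M(X)=0$. Let $z>0$ satisfy $\pm z\notin A$. For $1\le m\le M$ let $s_m$ be any memory-$m$ strategy. Then there are patterns $P$ of arbitrarily large length $p$, with returns in $A\cup\{\pm z\}$, such that for all $1\le m\le M$ and $k\ge0$:
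\begin{itemize}
\item[(a)] $\Delta_P(w)=s_m(w)$ for every $w\in A^m$;
\item[(b)] $G_k(P)=p\,g_k(X)+O(1)$;
\item[(c)] $G_k(P^s)=p\,g_k(X^{s_m})+O(1)$ for every memory-$m$ strategy $s$ equal to $s_m$ on $A^m$.
\end{itemize}
The constants depend only on $X,A,M,k$. By (a), part (c) applies to the frugal strategy, and it applies to every optimal strategy if $s_m$ has no zero on $A^m$.
\end{claim}

\begin{proof}
Start from $P_0=[W_N(X),z]$. By \eqref{e-transfer}, the number $B=G_M(P_0)+|A|^M$ is bounded independently of $N$.

Consider appending a block $(w,\pm z)$, where $w\in A^m$, to a pattern that ends in $z$ or $-z$. No occurrence of a word over $A$ crosses an entry $\pm z$. So the old occurrences keep their successors, and the new occurrences lie inside $w$. Consequently:
\begin{itemize}
\item $\Delta(w)$ changes by $\pm1$, with the sign we chose;
\item no other word over $A$ of length at least $m$ changes its imbalance;
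\item for each $1\le j<m$, the absolute changes of the imbalances on $A^j$ sum to at most $M$.
\end{itemize}
For $m=M,M-1,\ldots,1$ in turn, append blocks to move each $\Delta(w)$, $w\in A^m$, to $s_m(w)$. Later stages do not disturb earlier ones, so (a) holds. The number $n_m$ of blocks at stage $m$ satisfies
\[n_m\le G_m(P_0)+|A|^m+M\sum_{j>m}n_j\le B+M\sum_{j>m}n_j.\]
By downward induction only $O(1)$ entries are appended, and \eqref{e-transfer} gives (b). The pattern $P^s$ agrees with $W_N(X^{s_m})$ outside the appended entries and the first $m$ entries of each run. So \eqref{e-transfer} also gives (c).
\end{proof}

\subsection{Feeding off with the largest possible gain}

Informally, each sign in our market is the product of an old sign and one bit of a periodic key. The key can be read from the sizes of the returns. The old sign lies $m+m'$ steps back, out of reach of both traders. We steer the low-memory trader to repeat the sign seen $m$ steps ago, which copies the old sign into the window of the high-memory trader. We steer the high-memory trader to trade on the key, which erases it.

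\begin{theorem}\label{t-main}
For all $1\le m<m'$ there are a constant $C$ and patterns $P$ of arbitrarily large length $p$, with returns in $\{\pm2,\pm3,\pm4\}$, with the following property. Let any optimal memory-$m$ strategy evolve $P$ into $P_m$, and let any optimal memory-$m'$ strategy evolve $P$ into $P_{m'}$. Then $G_{m'}(P_m)\ge p-C$, while
\[G_{m+m'-1}(P)\le C,\qquad G_{m'-1}(P_m)\le C,\qquad G_{m+2m'-1}(P_{m'})\le C.\]
\end{theorem}

\begin{proof}
\emph{Keyed signs.} We describe these for arbitrary $\kappa,n\ge1$, as they are used again later. Choose $(\theta,\sigma)$ uniformly among the pairs of two-sided $\pm1$ sequences with
\begin{equation}\label{e-key}
\theta_t=\theta_{t-n},\qquad \sigma_t=\theta_t\,\sigma_{t-\kappa}\qquad\text{for all }t.
\end{equation}
The product $\sigma_t\sigma_{t+\kappa n}=\prod_{j=1}^n\theta_{t+j\kappa}$ has period $n$ in $t$, so every solution has period $2\kappa n$. A solution is specified by a free choice of one period of $\theta$ and of any $\kappa$ consecutive values of $\sigma$. There are thus $2^{\kappa+n}$ solutions. A solution is also determined by any $\kappa+n$ consecutive values of $\sigma$, since these reveal a period of $\theta$. This gives two facts.
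\begin{itemize}
\item[(K1)] $\sigma_t$ is uniform and independent of $(\theta,\sigma_{t-\kappa+1},\ldots,\sigma_{t-1})$.
\item[(K2)] Any $\kappa+n$ consecutive values of $\sigma$ are independent and uniform. They determine the next one by $\sigma_t=\sigma_{t-\kappa}\sigma_{t-n}\sigma_{t-\kappa-n}$.
\end{itemize}

\emph{The ensemble.} Take $\kappa=m+m'$, $n=m'$, and
\[X_t=3\sigma_t+\theta_t\in\{\pm2,\pm4\}.\]
The value $X_t$ determines both $\sigma_t=\sign X_t$ and $\theta_t$. By (K1), $g_{m+m'-1}(X)=0$.

\emph{The low-memory strategy.} Let $s_m$ output $\sigma_{t-m}$, the sign of its oldest input. Then $Y=X^{s_m}$ is given by
\[Y_t=3\sigma_t+\theta_t-\sigma_{t-m}.\]
Its sign is $\sigma_t$, and $|Y_t|=3$ exactly when $\theta_t=\sigma_{t-m}$. Since $\theta_{t-m'}=\theta_t$,
\[|Y_{t-m'}|=3\iff\theta_t=\sigma_{t-\kappa}\iff\sigma_t=1.\]
Hence $g_{m'}(Y)=1$. On the other hand, $Y_{t-m'+1},\ldots,Y_{t-1}$ are functions of $\theta$ and $\sigma_{t-\kappa+1},\ldots,\sigma_{t-1}$. So $g_{m'-1}(Y)=0$ by (K1).

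\emph{The high-memory strategy.} Let $s_{m'}$ output $\theta_{t-m'}$, which it reads from its oldest input. This equals $\theta_t$, so $X^{s_{m'}}_t=3\sigma_t$. By (K2), $g_{m+2m'-1}(X^{s_{m'}})=0$.

\emph{The pattern.} Apply Claim~\ref{c-steer} with $A=\{\pm2,\pm4\}$, $z=3$, and $M=m'\le\kappa-1$, choosing the remaining strategies arbitrarily. Neither $s_m$ nor $s_{m'}$ outputs $0$ on contexts over $A$. Parts (b) and (c) therefore give all four bounds, for all optimal strategies.
\end{proof}

Since $m+m'-1\ge m'$, $m'-1\ge m$, and $m+2m'-1\ge m'$, the theorem contains the claim of HLV as soon as $p>2C$. The absence of transaction costs in the model matters here, because the low-memory strategy trades at almost every step for a bounded gain per period.

\subsection{Limits on what one strategy can change}\label{s-limits}

A memory-$m$ strategy can carry information forward by at most $m$ steps. It can also hide only a bounded amount. An observer who guesses $m$ consecutive orders can undo all later ones, and every sign that the observer could predict only with this guess reveals something about it.

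Below, $h(a)=-a\log_2a-(1-a)\log_2(1-a)$ is the binary entropy function.

\begin{theorem}\label{t-limits}
Let $P$ be sign-stable. Let $s$ be a strategy with memory $m\ge1$ that takes at most $q$ values, and let $Q=P^s$. For all $k\ge0$ and $n\ge1$:
\begin{itemize}
\item[(a)] $g_k(Q)\le g_{k+m}(P)$;
\item[(b)] $\displaystyle g_{k+n-1}(Q)\ge1-\frac{m\log_2q}{n}-h\Big(\frac{1-g_k(P)}2\Big)$;
\item[(c)] if $s$ is optimal, then $|g_k(Q)-g_k(P)|\le2k\,(1-g_m(P))$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x_t$ and $y_t$ for the returns of $P$ and $Q$. They have the same nonzero signs.

(a) The last $k$ returns of $Q$ are a fixed function of the last $k+m$ returns of $P$. So a memory-$(k+m)$ strategy on $P$ can imitate any memory-$k$ strategy on $Q$.

(b) Let $S$ be a random sign, let $J$ be a finite random variable, and put $\gamma=E\,|E[S\mid J]|$. The conditional entropy $H(S\mid J)$ is the mean of $h\big((1-|E[S\mid J]|)/2\big)$. Since $h$ is concave and $h(a)\ge2a$ on $[0,1/2]$,
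\begin{equation}\label{e-entropy}
1-\gamma\le H(S\mid J)\le h\big((1-\gamma)/2\big).
\end{equation}
If $S$ and $J$ are the sign and the length-$j$ context of a pattern at a uniformly random time, then $\gamma$ is the value of $g_j$ for that pattern.

Choose $t$ uniformly modulo $p$. Put $U_j=x_{t+j}$, $V_j=y_{t+j}$, and $S_j=\sign V_j$, and write $V_{<j}=(V_1,\ldots,V_{j-1})$. The vector $\Theta=(U_1-V_1,\ldots,U_m-V_m)$ takes at most $q^m$ values. For $i>m$ we have $U_i=V_i+s(U_{i-m},\ldots,U_{i-1})$. By induction, $\Theta$ and $V_{<j}$ determine $U_1,\ldots,U_{j-1}$. For $k+1\le j\le k+n$, inequality \eqref{e-entropy} now gives
\begin{align*}
H(S_j\mid V_{<j},\Theta)&\le H(S_j\mid U_{j-k},\ldots,U_{j-1})\le h\big((1-g_k(P))/2\big),\\
H(S_j\mid V_{<j})&\ge1-g_{j-1}(Q)\ge1-g_{k+n-1}(Q).
\end{align*}
By the chain rule for mutual information, and because $S_j$ is a function of $V_j$,
\begin{align*}
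m\log_2q\ge H(\Theta)&\ge\sum_{j=k+1}^{k+n}I(\Theta;V_j\mid V_{<j})\ge\sum_{j=k+1}^{k+n}I(\Theta;S_j\mid V_{<j})\\
&\ge n\Big(1-g_{k+n-1}(Q)-h\big((1-g_k(P))/2\big)\Big).
\end{align*}
Rearranging proves (b).

(c) The map $x\mapsto x-\sign x$ is injective and preserves signs on $\{|x|>1\}$. Applying it to every return of $P$ gives a pattern $P^*$ with $G_k(P^*)=G_k(P)$. An optimal $s$ outputs something other than $\sign x_t$ at no more than $p-G_m(P)$ times, and only there can $Q$ and $P^*$ differ. Each such entry has the same sign in both patterns and lies in at most $k$ contexts. It therefore changes the gain of any memory-$k$ strategy by at most $2k$.
\end{proof}

This shows that the three memories in Theorem~\ref{t-main} are best possible for sign-stable patterns. Suppose that $g_{m'}(P_m)\ge1-\eps$, with $\eps$ small. Then the memory $m'-1$ plainly cannot be raised to $m'$. By (a), $g_{m+m'}(P)\ge1-\eps$. Finally, take an optimal memory-$m'$ strategy that never outputs $0$, and apply (b) to it with $q=2$, $k=m+m'$, and $n=m'+1$. We obtain
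\[g_{m+2m'}(P_{m'})\ge\frac1{m'+1}-h(\eps/2).\]
In each case one more unit of memory yields a gain linear in $p$.

\subsection{Which thresholds can be reached}

Theorem~\ref{t-limits} restricts each memory separately. We now show that it accounts for all the restrictions on thresholds, even when all memories are considered in one market.

\begin{theorem}\label{t-class}
Let $\kappa$ and $\kappa_1,\kappa_2,\ldots$ be positive integers. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is a sign-stable pattern with threshold $\kappa$ up to $\eps$ such that, for every $m\ge1$, every optimal memory-$m$ strategy evolves it into a pattern with threshold $\kappa_m$ up to $\eps$.
\item[(ii)] $|\kappa_m-\kappa|\le m$ for $m<\kappa$, and $\kappa_m=\kappa$ for $m\ge\kappa$.
\end{itemize}
\end{theorem}

The construction turns thresholds into degrees of polynomials. Let $D$ be the delay operator, $(Du)_t=u_{t-1}$. Polynomials in $D$ over $\mathbb F_2$ act on sequences of bits.

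\begin{claim}\label{c-linear}
Let $u$ be a uniformly random bit sequence of period $4\kappa$. Let $R,F\in\mathbb F_2[D]$ satisfy $R(0)=0$, $\deg R=\kappa$, $F(0)=1$, and $\deg F<2\kappa$. Put $a=Ru$, $v=Fu$, and
\[\delta(F)=\max(\deg R,\deg F)-\deg\gcd(R,F).\]
Let $0\le k<2\kappa$. If $k\ge\delta(F)$, then $a_t$ is a fixed linear function of $(a_{t-j},v_{t-j})_{1\le j\le k}$. Otherwise $a_t$ is uniform and independent of these bits.
\end{claim}

\begin{proof}
All the bits in question are linear forms in the independent uniform bits $u_{t-4\kappa+1},\ldots,u_t$. So $a_t$ either lies in the span of the others or is uniform and independent of them. It lies in the span exactly when $\alpha R=\beta F$ for some polynomials of degree at most $k$ with $\alpha(0)=1$ and $\beta(0)=0$.

Divide $R$ and $F$ by their greatest common divisor to obtain $R_1$ and $F_1$. The divisor has constant term $1$, so $R_1(0)=0$ and $F_1(0)=1$. The solutions of $\alpha R=\beta F$ are the polynomial multiples of $(\alpha,\beta)=(F_1,R_1)$. This pair has the required constant terms, so the least possible $k$ is $\max(\deg F_1,\deg R_1)=\delta(F)$.
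\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-class}]
\emph{(i) implies (ii).} Fix $m$, and take $\eps$ sufficiently small in terms of $m$ and $\kappa$. Let $P$ be the pattern in (i), and let $Q$ be its evolution by an optimal memory-$m$ strategy that never outputs $0$. By Theorem~\ref{t-limits}(a), $g_{\kappa_m+m}(P)\ge1-\eps>\eps$, so $\kappa_m+m\ge\kappa$. By Theorem~\ref{t-limits}(b) with $q=2$ and $n=m+1$,
\[g_{\kappa+m}(Q)\ge\frac1{m+1}-h(\eps/2)>\eps,\]
so $\kappa+m\ge\kappa_m$. If $m\ge\kappa$, then $g_m(P)\ge1-\eps$. Theorem~\ref{t-limits}(c) shows that $Q$ has threshold $\kappa$ up to $(2\kappa+1)\eps<1/2$, so $\kappa_m=\kappa$.

\emph{(ii) implies (i): the ensemble.} Let $L$ be a large integer. Let $Z$ have period $4\kappa$, with the entries of one period independent and uniform in $\{0,\ldots,2L-1\}$. Put
\[u_t=Z_t\bmod2,\qquad R=D(1+D)^{\kappa-1},\qquad a=Ru,\qquad X_t=4L(-1)^{a_t}+2Z_t.\]
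Then $X_t$ is a nonzero even integer with sign $(-1)^{a_t}$. It carries the same information as the triple $(a_t,u_t,\lfloor Z_t/2\rfloor)$, and the sequence of third components is independent of $u$. Claim~\ref{c-linear} with $F=1$ shows that $X$ has exact threshold $\kappa$.

\emph{The strategies.} Fix $m<\kappa$, put $d=\kappa_m-\kappa$, and let
\[F=\begin{cases}(1+D)^{|d|}&\text{if }d\le0,\\ 1+D^dR&\text{if }d>0.\end{cases}\]
In the first case $F$ divides $R$, because $|d|\le\kappa-1$. In the second, $F$ is coprime to $R$ and has degree $\kappa+d<2\kappa$. In both cases $\delta(F)=\kappa_m$.

Let $b=(F-1)u$. If $d\le0$, then $b_t$ depends only on the last $|d|$ bits of $u$. If $d>0$, then $b_t=a_{t-d}$. Since $|d|\le m$, there is a memory-$m$ strategy $s_m$ that outputs $1-2b_t\in\{\pm1\}$. The evolved ensemble $Y=X^{s_m}$ is
\[Y_t=4L(-1)^{a_t}+2(Z_t+b_t)-1.\]

\emph{The new threshold.} Define $Y'$ by the same formula with $Z'_t=(Z_t+b_t)\bmod2L$ in place of $Z_t+b_t$. The parity of $Z'_t$ is $v_t=(Fu)_t$. Given $u$, the values $Z'_t$ in one period are independent, and each is uniform on the $L$ values of its parity. Thus $Y'_t$ carries the same information as $(a_t,v_t,\lfloor Z'_t/2\rfloor)$, and the sequence of third components is again independent of $u$. By Claim~\ref{c-linear}, $Y'$ has exact threshold $\kappa_m$.

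The ensembles $Y$ and $Y'$ have the same signs. Moreover $Y_t\ne Y'_t$ requires $Z_t=2L-1$, so their length-$k$ contexts differ with probability at most $k/(2L)$. Hence $|g_k(Y)-g_k(Y')|\le k/L$, and $Y$ has threshold $\kappa_m$ up to $2\kappa/L$.

\emph{The pattern.} Fix $L>4\kappa/\eps$. Apply Claim~\ref{c-steer} to $X$, with its set of values as $A$, with $M=\kappa-1$ and $z=3$, and with these strategies $s_m$. The resulting pattern $P$ is sign-stable and has threshold $\kappa$ up to $O(1/p)$. For $m<\kappa$, every optimal memory-$m$ strategy produces threshold $\kappa_m$ up to $\eps/2+O(1/p)$. For $m\ge\kappa$ we have $1-g_m(P)\le1-g_\kappa(P)=O(1/p)$. By Theorem~\ref{t-limits}(c), every optimal strategy then produces threshold $\kappa$ up to $O(1/p)$, uniformly in $m$. Taking $p$ large proves (i).
\end{proof}

The bound $\kappa_m\le\kappa+m$ came from a strategy with two outputs. The frugal strategy has three, and this lets it erase a longer key.

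\begin{theorem}\label{t-frugal}
Let $1\le m<\kappa$ and $\kappa'\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$, some sign-stable pattern with threshold $\kappa$ up to $\eps$ is evolved by the frugal memory-$m$ strategy into a pattern with threshold $\kappa'$ up to $\eps$.
\item[(ii)] $\kappa-m\le\kappa'\le\kappa+\lfloor m\log_23\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and call the two patterns $P$ and $Q$. The lower bound follows from Theorem~\ref{t-limits}(a) as before. For the upper bound use Theorem~\ref{t-limits}(b) with $q=3$, $k=\kappa$, and $n=\lfloor m\log_23\rfloor+1$. Since $n>m\log_23$, we get $g_{\kappa+n-1}(Q)>\eps$ for small $\eps$. Hence $\kappa'\le\kappa+n-1$.

Assume (ii). If $\kappa'\le\kappa$, Theorem~\ref{t-class} applies. Otherwise put $n=\kappa'-\kappa$, so that $2^n\le3^m$, and fix an injection $e:\{\pm1\}^n\to\{-1,0,1\}^m$. Take $(\theta,\sigma)$ as in \eqref{e-key}. Let $\eta$ be the sequence of period $m$ with $(\eta_0,\ldots,\eta_{m-1})=e(\theta_0,\ldots,\theta_{n-1})$, and put
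\[\tau_t=1+(t\bmod mn),\qquad X_t=3\tau_t\sigma_t+\eta_t.\]
This is an ensemble of period $2\kappa mn$, with $|X_t|\ge2$ and $\sign X_t=\sigma_t$. The value $X_t$ determines $\eta_t$ through its residue modulo $3$, and then determines $\tau_t$.

By (K1), $g_{\kappa-1}(X)=0$. A context of length $\kappa$ reveals $t\bmod mn$ and a full period of $\eta$, hence $\theta_t$. It also reveals $\sigma_{t-\kappa}$, so $g_\kappa(X)=1$. The memory-$m$ strategy $s_m$ that outputs $\eta_{t-m}=\eta_t$ evolves $X$ into $(3\tau_t\sigma_t)_t$. By (K2) this has exact threshold $\kappa+n$. Claim~\ref{c-steer}, with $M=m$ and a large integer $z$, gives (i).
\end{proof}

\subsection{Feeding off several strategies in turn}

By Theorem~\ref{t-limits}(a), as long as the patterns stay sign-stable, successive strategies lower the threshold by at most the sum of their memories. Optimal strategies can attain this bound in every round.

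\begin{theorem}\label{t-rounds}
For all positive integers $m_1,\ldots,m_r$ and $m'$ there are a constant $C$ and integer patterns $P^{(0)}$ of arbitrarily large length $p$ with the following property. For $i=1,\ldots,r$, let any memory-$m_i$ strategy that is optimal over $P^{(i-1)}$ evolve it into $P^{(i)}$. Then for $0\le i\le r$ the pattern $P^{(i)}$ is sign-stable and has threshold $m'+m_{i+1}+\cdots+m_r$ up to $C/p$.
\end{theorem}

Claim~\ref{c-steer} controls only the first round, so we break ties differently. For each trader we add a bounded stretch of market that rewards the intended strategy. Earlier traders cannot detect this reward, and later traders receive rewards large enough to outweigh it.

\begin{proof}
\emph{The intended evolution.} Put $\ell_i=m_1+\cdots+m_i$, with $\ell_0=0$, and let $\kappa=m'+\ell_r$ and $T=4\kappa$. For bit sequences $u,a$ of period $T$, define over $\mathbb F_2$
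\[F_i=\prod_{j=1}^i(1+D^{m_j}),\qquad b^i=D^{m_i}F_{i-1}u,\]
with $F_0=1$. Then $F_iu=F_{i-1}u+b^i$. The bit $b^i_t$ is the sum of $u_{t-\ell_i}$ and some of $u_{t-\ell_i+1},\ldots,u_{t-1}$. Using integer addition, put
\begin{equation}\label{e-rounds}
X^i_t=(r+4)(-1)^{a_t}+2\big(u_t+b^1_t+\cdots+b^i_t\big)-i.
\end{equation}
We have $|X^0_t|\ge r+2$ and $X^i_t=X^{i-1}_t-(-1)^{b^i_t}$. So $X^i_t$ has sign $(-1)^{a_t}$ for all $i\le r$. It therefore reveals the sum in parentheses, whose parity is $(F_iu)_t$. In particular $b^i_t$ can be read from $X^{i-1}_{t-m_i}$. Hence one memory-$m_i$ strategy $s^i$, the same for all $u$ and $a$, outputs $(-1)^{b^i_t}$ and evolves $X^{i-1}$ into $X^i$.

\emph{The main ensemble.} Take $u$ uniform and $a=Ru$, where $R=D^{m'}F_r$. By Claim~\ref{c-linear} with $F=1$, the bit $a_t$ is uniform and independent of the last $\kappa-1$ values of $(a,u)$. These determine the last $\kappa-\ell_i-1$ values of $X^i$. On the other hand,
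\[a=D^{m'}\prod_{j>i}(1+D^{m_j})\,F_iu,\]
so the last $\kappa-\ell_i$ values of $X^i$ determine $a_t$. Thus $X^i$ has exact threshold $\kappa-\ell_i$. In particular $g_{m_i}(X^{i-1})=0$.

\emph{The reward ensembles.} For $1\le j\le r$, define ensemble $j$ by \eqref{e-rounds}, taking $u$ and $a_1,\ldots,a_{T-1}$ independent and uniform and setting $a_0=b^j_0$. Each of these ensembles has $\nu=2^{2T-1}$ members.

The context of $s^i$ at time $t$ is a fixed function of $a_{t-m_i},\ldots,a_{t-1}$ and $u_{t-\ell_i},\ldots,u_{t-1}$. Let $\pi_i$ be its distribution when these bits are independent and uniform. The support of $\pi_i$ contains every context that $s^i$ meets, for any $u$ and $a$.

Fix $w$ in this support, and consider in ensemble $j$ the expectation of $(-1)^{a_t}$ times the indicator that this context equals $w$. For $1\le t<T$ it is zero, because $a_t$ is uniform and independent of the context. At $t=0$ the context has distribution $\pi_i$, and the expectation is
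\begin{itemize}
\item $\pi_i(w)s^i(w)$ if $j=i$;
\item $0$ if $j>i$, since $b^j_0$ has the summand $u_{-\ell_j}$, on which the context does not depend;
\item at most $\pi_i(w)$ in absolute value if $j<i$.
\end{itemize}

\emph{The pattern.} Let $P^{(0)}$ consist of $N$ periods of $X^0$ for each member of the main ensemble, followed by $2^jK$ periods of $X^0$ for each member of ensemble $j$, for $j=1,\ldots,r$. The number $\rho$ of runs depends on neither $N$ nor $K$. Fix $K$ so that $\nu K\pi_i(w)>\rho\ell_r$ for all $i$ and all $w$ in the support of $\pi_i$. All returns have absolute value at least $r+2$, so every $P^{(i)}$ is sign-stable.

We show by induction that $P^{(i)}$ agrees with \eqref{e-rounds} outside the first $\ell_i$ entries of each run. This holds for $i=0$; assume it for $i-1$. Then the contexts in round $i$ are the intended ones outside the first $\ell_i$ entries of each run. The exceptions change any imbalance by at most $2\rho\ell_i$. With the intended contexts the main ensemble contributes zero to every imbalance, since $g_{m_i}(X^{i-1})=0$. For $w$ in the support of $\pi_i$ we conclude that
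\[s^i(w)\,\Delta_{P^{(i-1)}}(w)\ge\nu K\pi_i(w)\Big(2^i-\sum_{j=1}^{i-1}2^j\Big)-2\rho\ell_i=2\nu K\pi_i(w)-2\rho\ell_i>0.\]
Every optimal strategy therefore agrees with $s^i$ on the support of $\pi_i$, which completes the induction.

Now let $N$ grow. The pattern $P^{(i)}$ is obtained from the word $W_N(X^i)$ of the main ensemble by changing or appending $O(1)$ entries. Equation \eqref{e-transfer} gives the stated thresholds.
\end{proof}

\section{Conclusion}\label{s-conclusion}

In the model of HLV, an optimal low-memory trader can create nearly the largest possible gain for a high-memory trader, in a market that offered nearly none. For deterministic sign-stable markets with thresholds, we have described all the one-round changes of threshold that hold regardless of how ties are broken.

Some questions remain. If Theorem~\ref{t-main} is required only for frugal strategies, Theorem~\ref{t-limits} leaves room to raise its last memory from $m+2m'-1$ to $m+m'+\lfloor m'\log_23\rfloor-1$. Theorem~\ref{t-frugal} reaches this value for one trader, but we do not know whether it is compatible with the other three bounds. We also do not know which sequences of thresholds can occur over many rounds when both rises and falls are allowed, or what replaces Theorem~\ref{t-class} when trades can reverse signs.

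\section*{References}
\begin{description}
\item Aspnes, J., Fischer, D., Fischer, M., Kao, M. and A. Kumar, 2000, ``Towards Understanding the Predictability of Stock Markets from the Perspective of Computational Complexity'', arXiv:cs/0010021.
\item Fama, E., 1970, ``Efficient Capital Markets: A Review of Theory and Empirical Work'', \textit{Journal of Finance} 25, 383--417.
\item Golomb, S., 1967, \textit{Shift Register Sequences}. San Francisco: Holden-Day.
\item Hasanhodzic, J., Lo, A. and E. Viola, 2011, ``A Computational View of Market Efficiency'', \textit{Quantitative Finance} 11, 1043--1050; arXiv:0908.4580 (2009).
\item Hedlund, G., 1969, ``Endomorphisms and Automorphisms of the Shift Dynamical System'', \textit{Mathematical Systems Theory} 3, 320--375.
\item Johnson, N., Hui, P., Zheng, D. and M. Hart, 1999, ``Enhanced Winnings in a Mixed-Ability Population Playing a Minority Game'', \textit{Journal of Physics A} 32, L427.
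\item Kailath, T., 1980, \textit{Linear Systems}. Englewood Cliffs, NJ: Prentice-Hall.
\item Maymin, P., 2010, ``Markets Are Efficient If and Only If P = NP'', arXiv:1002.2284.
\item Mitman, K., Choe, S. and N. Johnson, 2005, ``Competitive Advantage for Multiple-Memory Strategies in an Artificial Market'', arXiv:physics/0503031.
\item Samuelson, P., 1965, ``Proof that Properly Anticipated Prices Fluctuate Randomly'', \textit{Industrial Management Review} 6, 41--49.
\item Savit, R., Manuca, R. and R. Riolo, 1999, ``Adaptive Competition, Market Efficiency, and Phase Transitions'', \textit{Physical Review Letters} 82, 2203.
\item Sharan, V., Kakade, S., Liang, P. and G. Valiant, 2018, ``Prediction with a Short Memory'', \textit{Proceedings of the 50th ACM Symposium on Theory of Computing}; arXiv:1612.02526.
\item Weinberger, E., 2026, ``Pragmatic Information, Computation, and the Efficient Market Hypothesis'', arXiv:2608.28803.
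\end{description}

\end{document}
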